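# A short proof of the quadratic suboptimality bound for regularly perturbed, input constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Summary**

Maamria, Chaplais, Sciarretta, and Petit showed that neglecting terms of size $\varepsilon\in[0,1]$ in an input constrained optimal control problem costs at most $K\varepsilon^2$. This article gives a direct proof of their theorem. The setting is theirs: a fixed horizon, a free final state, a compact convex set of control values, smooth nominal data with bounded derivatives, and a convexity condition on the nominal Hamiltonian. The proof uses one integration by parts, one Taylor expansion, and Gronwall's lemma. It needs no penalty function and no restriction on the second derivatives of the perturbations, which may be merely Lipschitz. The constant $K$ is obtained in closed form and is attained in an example.

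**KEYWORDS**

input constraints, optimal control, regular perturbations, sufficient conditions

## 1 | INTRODUCTION

An optimal control problem (OCP) is often solved after small terms have been removed from its dynamics and its cost. The resulting nominal control is then applied to the complete model, and one wants to know how much is lost.

For unconstrained problems, the classical answer is that, under convexity conditions, terms of size $\varepsilon$ cause a loss of order $\varepsilon^2$ (Reference 1). Maamria, Chaplais, Sciarretta, and Petit extended this to input constraints in References 2 and 3. They replace the constraints by an interior penalty and expand two penalized costs around the nominal trajectory. They then bound the state and control errors, deduce a bound on the cost, and let the penalty vanish. A smallness assumption on the Hessian of the perturbation serves to absorb one of the remainders.

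General stability theory offers other routes. One can study the sensitivity of the optimality system, as in Reference 4, which gives results for small perturbations. One can also combine quadratic growth of the nominal cost with an $O(\varepsilon)$ bound on the Lipschitz constant of the difference between the perturbed and nominal costs (Reference 5, Proposition 4.32). Both properties would have to be proven first. The former already takes an argument like the one below, and the latter takes an additional comparison of the sensitivities of the two systems.

In this article, we follow Mangasarian's proof that the minimum principle is sufficient for a convex Hamiltonian (Reference 6), and keep the quadratic remainder. Keeping this remainder is a known idea; Theorem 4 of Reference 7 is a recent instance without perturbations. The simplification comes from three choices.

1. The input constraint enters only through the sign of the first variation. This removes the penalty and the passage to the limit.
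2. We keep the *nominal* costate, but expand around the response of the *perturbed* system to the nominal control. The two trajectories being compared then obey the same dynamics, so one expansion suffices. The perturbation itself is never expanded.
3. Convexity is measured by a scalar $z$ that does not depend on the intermediate point in Taylor's formula. The theorem follows by minimizing a quadratic polynomial in $z$, with no prior estimate on the perturbed optimum.

The completion of the square in Proposition 1 is taken from Reference 3, which builds on Reference 1. The estimates of our Proposition 2 are variants of those in Appendices B and C of Reference 3. All are proven here.

Section 2 states the theorem. Section 3 gives two elementary estimates, which Section 4 combines into the proof. Sections 5 and 6 discuss the constant $K$, and Section 7 concludes. Appendix A recalls the proof of the first-order optimality condition.

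## 2 | PROBLEM FORMULATION AND MAIN RESULT

Let $U\subset\mathbb R^m$ be nonempty, compact, and convex, and let $U^{ad}$ be the set of measurable maps $u:[0,T]\to U$. For $\varepsilon\in[0,1]$, put $L_\varepsilon=L_0+\varepsilon L_1$ and $f_\varepsilon=f_0+\varepsilon f_1$. The problem is

$$
\min_{u\in U^{ad}}\left[J_\varepsilon(u)=\int_0^T L_\varepsilon(x,u)\,dt\right], \tag{1}
$$

$$
\dot x=f_\varepsilon(x,u),\qquad x(0)=X_0\in\mathbb R^n. \tag{2}
$$

States and controls carry the Euclidean norm, and matrices the induced norm. For $\sigma=(x,u)$ in $D=\mathbb R^n\times U$, we set $|\sigma|=|x|+|u|$. The functions $f_0,L_0$ are $C^2$, with first and second derivatives bounded on $D$. The functions $f_1,L_1$ are Lipschitz on $D$. In particular, (2) has a unique solution on $[0,T]$ for every $u\in U^{ad}$.

**Assumption 1 (Nominal solution).** For $\varepsilon=0$, problem (1) has a solution $u_0^*$.

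Let $x_0^*$ be its trajectory and $\sigma_0^*=(x_0^*,u_0^*)$. The nominal costate $p$ solves the linear equation

$$
-\dot p^\top=\partial_xL_0(\sigma_0^*)+p^\top\partial_xf_0(\sigma_0^*),\qquad p(T)=0. \tag{3}
$$

No other costate is used. Leaving the dependence on $t$ implicit, we therefore write

$$
H_0(\sigma)=L_0(\sigma)+p(t)^\top f_0(\sigma),\qquad H_1(\sigma)=L_1(\sigma)+p(t)^\top f_1(\sigma).
$$

**Assumption 2 (Convexity of $H_0$).** For some $\beta>0$, on $[0,T]\times D$,

$$
\partial_{uu}H_0\ge\beta I,\qquad \partial_{xx}H_0-\partial_{xu}H_0\,[\partial_{uu}H_0]^{-1}\partial_{ux}H_0\ge0 .
$$

Since $p$ is bounded, there are finite constants with the following properties on $D$, for all $t\in[0,T]$ and $\varepsilon\in[0,1]$:

- $\Gamma$ is a Lipschitz constant of $f_0+\varepsilon f_1$, and $\ell$ is a Lipschitz constant of $H_1$ with respect to $\sigma$;
- $M$ bounds both $\|\partial_{xx}H_0\|$ and $\|\partial_{ux}H_0\|$;
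- $\gamma$ bounds the norm of $W=[\partial_{uu}H_0]^{-1}\partial_{ux}H_0$ (for instance, $\gamma=M/\beta$).

Set

$$
F=\int_0^T|f_1(\sigma_0^*)|\,dt,\qquad a=(1+\gamma)\Gamma,\qquad c=\ell+MFe^{\Gamma T}.
$$

**Theorem 1 (Main result).** *In the above setting, under Assumptions 1 and 2, for every $\varepsilon\in[0,1]$,*

$$
\Delta J= J_\varepsilon(u_0^*)-\inf_{u\in U^{ad}}J_\varepsilon(u)\le K\varepsilon^2,\qquad\text{where}\quad K=\frac{T\,c^2e^{2aT}}{2\beta}. \tag{4}
$$

*Remark 1.* This contains Theorem 1 of Reference 3. There, $f_1$ and $L_1$ have bounded derivatives and hence are Lipschitz, Assumption 2 is the same, and the infimum is attained at a control $u_\varepsilon^*$. We do not need uniqueness, the existence of $u_\varepsilon^*$ for $\varepsilon>0$, or Assumptions 3 and 4 of that article.

## 3 | PRELIMINARY RESULTS

Optimality of $u_0^*$ is used only through the usual first-order condition

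$$
\int_0^T\partial_uH_0(\sigma_0^*)\,(u-u_0^*)\,dt\ge0\qquad\text{for all }u\in U^{ad}. \tag{5}
$$

This is a weak form of the minimum principle (Reference 8). For completeness, it is proven in Appendix A.

Fix $\varepsilon\in[0,1]$ and $u\in U^{ad}$. Let $x$ and $\hat x$ be the solutions of the *perturbed* equation (2) for the controls $u$ and $u_0^*$, respectively. Define

$$
\sigma=(x,u),\qquad \hat\sigma=(\hat x,u_0^*),\qquad \delta\sigma=(\delta x,\delta u)=\sigma-\hat\sigma,
$$

$$
z=\max\{0,\ |\delta u|-\gamma|\delta x|\}.
$$

**Proposition 1 (Convexity inequality).** *At every time,*

$$
H_0(\sigma)-H_0(\hat\sigma)\ge\partial_\sigma H_0(\hat\sigma)\,\delta\sigma+\frac\beta2z^2. \tag{6}
$$

*Proof.* Evaluate the Hessian of $H_0$ at any point of $D$ and complete the square:

$$
\begin{aligned}
\delta\sigma^\top\partial_{\sigma\sigma}H_0\,\delta\sigma={}&(\delta u+W\delta x)^\top\partial_{uu}H_0\,(\delta u+W\delta x)\\
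&+\delta x^\top(\partial_{xx}H_0-\partial_{xu}H_0\,W)\,\delta x .
\end{aligned}
$$

By Assumption 2, this is at least $\beta|\delta u+W\delta x|^2\ge\beta z^2$. Taylor's formula on the segment $[\hat\sigma,\sigma]\subset D$ gives (6). ∎

**Proposition 2 (Gronwall estimates).** *One has*

$$
\sup_{[0,T]}|\hat x-x_0^*|\le\varepsilon Fe^{\Gamma T},\qquad \int_0^T|\delta\sigma|\,dt\le e^{aT}\int_0^Tz\,dt. \tag{7}
$$

*Proof.* The function $\hat x-x_0^*$ vanishes at $0$. Its derivative is $f_\varepsilon(\hat\sigma)-f_\varepsilon(\sigma_0^*)+\varepsilon f_1(\sigma_0^*)$, of norm at most $\Gamma|\hat x-x_0^*|+\varepsilon|f_1(\sigma_0^*)|$. Gronwall's lemma gives the first bound.

Let $S(t)=\int_0^t|\delta\sigma|\,ds$. Since $x$ and $\hat x$ both solve (2), we have $|\delta x|\le\Gamma S$. Hence, almost everywhere,

$$
\dot S=|\delta x|+|\delta u|\le(1+\gamma)|\delta x|+z\le aS+z .
$$

As $S(0)=0$, Gronwall's lemma gives the second bound. ∎

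## 4 | PROOF OF THE MAIN RESULT

### 4.1 | Upper bound on $\Delta J$

*Proof of Theorem 1.* Along any solution of (2), $L_\varepsilon=H_0+\varepsilon H_1-p^\top\dot x$. Subtract this relation for $\hat\sigma$ from the one for $\sigma$, and integrate by parts using (3) and $\delta x(0)=0$:

$$
J_\varepsilon(u)-J_\varepsilon(u_0^*)=\int_0^T\Big[H_0(\sigma)-H_0(\hat\sigma)-\partial_xH_0(\sigma_0^*)\,\delta x+\varepsilon\big(H_1(\sigma)-H_1(\hat\sigma)\big)\Big]dt. \tag{8}
$$

Subtract the nonnegative integral (5) from the right-hand side. Then (6) and the Lipschitz bound on $H_1$ give

$$
J_\varepsilon(u)-J_\varepsilon(u_0^*)\ge\int_0^T\Big[\frac\beta2z^2+\big(\partial_\sigma H_0(\hat\sigma)-\partial_\sigma H_0(\sigma_0^*)\big)\delta\sigma-\varepsilon\ell\,|\delta\sigma|\Big]dt .
$$

The points $\hat\sigma$ and $\sigma_0^*$ have the same control component, so the middle term is at least $-M|\hat x-x_0^*|\,|\delta\sigma|$. Applying the two estimates (7) in turn, we obtain

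$$
J_\varepsilon(u)-J_\varepsilon(u_0^*)\ge\int_0^T\Big[\frac\beta2z^2-\varepsilon c\,|\delta\sigma|\Big]dt\ge\int_0^T\Big[\frac\beta2z^2-\varepsilon c\,e^{aT}z\Big]dt. \tag{9}
$$

Whatever the value of $z$, the last integrand is at least $-\varepsilon^2c^2e^{2aT}/(2\beta)$. Thus $J_\varepsilon(u)-J_\varepsilon(u_0^*)\ge-K\varepsilon^2$ for every $u\in U^{ad}$, which is (4). ∎

### 4.2 | Upper bounds on the state and control errors

In Reference 3, the state and control errors are bounded on the way to the theorem (Lemma 1 there, for the penalized problems). Here the corresponding bounds are a by-product.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $u\in U^{ad}$ satisfy $J_\varepsilon(u)\le J_\varepsilon(u_0^*)$, as any perturbed optimum does. With $\rho=2c\sqrt T e^{aT}/\beta$,*

$$
\|x-x_0^*\|_{L^\infty}\le\big(Fe^{\Gamma T}+\Gamma\sqrt Te^{aT}\rho\big)\varepsilon,\qquad \|u-u_0^*\|_{L^2}\le\big(1+\gamma\Gamma Te^{aT}\big)\rho\,\varepsilon .
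$$

*Proof.* The left-hand side of (9) is nonpositive, so the Cauchy–Schwarz inequality gives $\|z\|_{L^2}\le\rho\varepsilon$. By (7), $|\delta x|\le\Gamma S(T)\le\Gamma\sqrt Te^{aT}\rho\varepsilon$. It remains to use $|x-x_0^*|\le|\delta x|+|\hat x-x_0^*|$ and $|\delta u|\le z+\gamma|\delta x|$. ∎

## 5 | ESTIMATION OF $K$

Only the nominal OCP has to be solved to evaluate $K$:

1. Compute $\sigma_0^*$ and $p$, then the integral $F$.
2. Find $\beta$, $\gamma$, and $M$ from the Hessian of $H_0$.
3. Insert $\Gamma=\operatorname{Lip}f_0+\operatorname{Lip}f_1$ and $\ell=\operatorname{Lip}L_1+\|p\|_{L^\infty}\operatorname{Lip}f_1$ into (4).

With these choices,

$$
K\le\frac{3Te^{2(1+\gamma)\Gamma T}}{2\beta}\Big[(\operatorname{Lip}L_1)^2+\|p\|_{L^\infty}^2(\operatorname{Lip}f_1)^2+M^2e^{2\Gamma T}F^2\Big].
$$

This is the structure described in Remark 1 of Reference 3. The bound combines the squared size of the perturbation along the nominal trajectory with squared bounds on the first derivatives of the perturbations. It is proportional to $1/\beta$ when the other constants are held fixed. Second derivatives of $f_1$ and $L_1$ no longer appear.

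## 6 | ILLUSTRATIVE EXAMPLES

Formula (4) can be conservative, since Gronwall's lemma ignores any stability of the dynamics. Two scalar examples show the limits on improving it in general.

### 6.1 | A case of equality

Take $f_0=f_1=0$, $L_0=\beta u^2/2$, $L_1=-\ell u$, and $U=[0,\ell/\beta]$, with $\ell>0$. Then $u_0^*=0$ and $u_\varepsilon^*=\varepsilon\ell/\beta$. We may take $\Gamma=M=\gamma=0$, and

$$
\Delta J=\frac{T\ell^2}{2\beta}\,\varepsilon^2=K\varepsilon^2\qquad\text{for all }\varepsilon\in[0,1].
$$

The numerical factor $1/2$ in (4) is therefore optimal.

### 6.2 | Exponential dependence on $\Gamma$

Take $T=1$, $X_0=0$, $U=[-1,1]$, and

$$
f_0=u,\qquad f_1=Nx,\qquad L_0=u^2/2,\qquad L_1=-x,\qquad N\ge1.
$$

The nominal state, control, and costate vanish. We may take $\beta=\ell=1$, $M=\gamma=F=0$, and $\Gamma=N$. For $\varepsilon=1$, the nominal control has cost $0$, while $u=1$ produces $x(t)=(e^{Nt}-1)/N$. Hence

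$$
\Delta J\ge\frac{e^N-1-N}{N^2}-\frac12 .
$$

Any valid $K$ thus grows exponentially with $N$, although the nominal problem does not depend on $N$. So $\Gamma$ must be a Lipschitz constant of the perturbed dynamics, as it is in the appendices of Reference 3. For the same reason, the prefactor in the summary estimate (41) of that article must be allowed to depend on this constant.

## 7 | CONCLUSIONS

Under the convexity condition of Reference 3, the $K\varepsilon^2$ bound is a quantitative form of Mangasarian's sufficiency argument. The nominal control and costate satisfy the perturbed optimality conditions up to an error of order $\varepsilon$, and convexity turns that error into a loss of order $\varepsilon^2$. Convex input constraints only contribute a term of favorable sign. State constraints are not covered, since the nominal control may then be infeasible for the perturbed system.

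## APPENDIX A. PROOF OF THE FIRST-ORDER CONDITION (5)

Let $u\in U^{ad}$ and $s\in(0,1]$. The control $u_s=u_0^*+s(u-u_0^*)$ is admissible because $U$ is convex. Since $U$ is bounded, Gronwall's lemma shows that its nominal trajectory differs from $x_0^*$ by $O(s)$, uniformly on $[0,T]$.

Identity (8) was obtained by integration by parts alone. Apply it to $u_s$ with $\varepsilon=0$, so that $\hat\sigma=\sigma_0^*$. As the Hessian of $H_0$ is bounded,

$$
0\le J_0(u_s)-J_0(u_0^*)=s\int_0^T\partial_uH_0(\sigma_0^*)(u-u_0^*)\,dt+O(s^2).
$$

Dividing by $s$ and letting $s\to0$ gives (5). ∎
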